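# Linear Time $L_1$ Isotonic Regression on Graphs of Bounded Treewidth, and a Lower Bound for Unimodal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $L_1$-isotonic regression when the order constraints form a graph of bounded treewidth. We compute the exact regression in linear time, with no restriction on the number or range of the data values. The algorithm is deterministic for unweighted data and randomized for arbitrary weights. For weighted data with $K$ distinct values we also give a deterministic $O(n\log^* K)$ algorithm. In contrast, $L_1$ unimodal regression of a sequence requires $\Omega(n\log n)$ operations.

## 1 Introduction

Let $(V,E)$ be a directed graph on $n$ vertices, with data $x_v\in\mathbb R$ and weights $c_v>0$. An *$L_1$-isotonic regression* is a vector $\mathbf w$ that minimizes $\sum_v c_v|x_v-w_v|$ subject to $w_u\le w_v$ for all $(u,v)\in E$. More generally, given penalties $\mu_{uv}\in[0,\infty]$, we minimize

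$$\mathcal E(\mathbf w)=\sum_{v\in V}c_v|x_v-w_v|+\sum_{(u,v)\in E}\mu_{uv}\max(w_u-w_v,0).$$

Infinite penalties give isotonic regression, and symmetric penalties give total variation denoising. We call the pointwise least minimizer *the regression*, and write $K$ for the number of distinct $x_v$. Comparisons and arithmetic operations have unit cost.

Suppose that the underlying undirected graph has treewidth at most a constant $k$. We prove the following.

- (i) For integer weights and integer or infinite penalties, the regression can be computed deterministically in $O(\sum_v c_v)$ time. Thus unweighted $L_1$-isotonic regression takes $O(n)$ time.
- (ii) For arbitrary weights and penalties, it can be computed in $O(n)$ expected time, and deterministically in $O(n\log^*K)$ time. Here $\log^*$ is the iterated logarithm, taken to be at least 1.
- (iii) Unweighted $L_1$ unimodal regression of a sequence requires $\Omega(n\log n)$ operations in the algebraic computation tree model.

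The graphs covered include chains, arbitrarily oriented trees, series-parallel graphs, and grids with a fixed number of rows. Such a grid arises when a risk increases both with a continuous measurement and with a grade that has few categories.

After reviewing earlier work, we reduce the regression to a family of threshold problems in Section 2. Sections 3, 4 and 5 prove (i), (ii) and (iii).

### 1.1 Previous Work

For a chain, $O(n\log n)$ algorithms appear in [1, 14, 15]. Boyarshinov and Magdon-Ismail [6] obtained $O(n\log K)$ and asked whether linear time is possible. Kolmogorov, Pock and Rolínek [12] obtained $O(n\log\log n)$ for weighted chains with penalties. For trees, $O(n\log n)$ algorithms are given in [12, 16]. Splitting at median thresholds [6, 11, 16], with a dynamic program for each threshold, gives $O(n\log K)$ for bounded treewidth.

Berendsohn, Gorbachev and Kozma [3], and independently Görgens [10], determine in linear time the final contents of a heap after a given sequence of insertions and minimum deletions. The usual heap algorithm for an unweighted chain performs such a sequence, and the final contents determine the regression (compare Proposition 3.1). We therefore regard the unweighted chain as a consequence of their work. Section 3 follows the same plan of settling a constant fraction of the items by an approximate run. Its packets are modeled on the item lists of Chazelle's soft heap [7].

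Solving first for a sparse set of vertices, as we do in Section 4, is an idea from [12]. The separate median searches in our deterministic algorithm resemble selection from sorted columns [9].

Stout [15] computes the $L_1$ unimodal regression in $O(n\log n)$ time. His reduction from sorting concerns the isotonic regressions of all prefixes. Result (iii) applies to the unimodal problem itself.

## 2 Thresholds and Clusters

For set functions, write $f\succeq g$ if $f(A')-f(A)\ge g(A')-g(A)$ whenever $A\subseteq A'$. If $f\succeq g$ are submodular, then

$$f(Y)+g(Z)\ \ge\ f(Y\cap Z)+g(Y\cup Z).\tag{1}$$

Indeed, $f(Y)-f(Y\cap Z)\ge f(Y\cup Z)-f(Z)\ge g(Y\cup Z)-g(Z)$. This uses $f\succeq g$ only for the pair $Z\subseteq Y\cup Z$. Using submodularity of $g$ instead, we need it only for the pair $Y\cap Z\subseteq Y$. The minimizers of a submodular function are closed under union and intersection, so there is a least one. The next lemma is standard [17].

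**Lemma 2.1** *Let $f\succeq g$ be submodular, and fix a set $B$. For $A\subseteq B$, let $\bar f(A)=\min\{f(Y):Y\cap B=A\}$, with least minimizer $Y_f(A)$. Then $\bar f$ is submodular, $\bar f\succeq\bar g$, and $Y_f(A)\subseteq Y_g(A')$ whenever $A\subseteq A'$.*

**Proof:** Apply (1) to $Y=Y_f(A)$ and $Z=Y_g(A')$, for arbitrary $A,A'$. This gives $\bar f(A)+\bar g(A')\ge\bar f(A\cap A')+\bar g(A\cup A')$. The first claim is the case $f=g$, and the second is the case $A'\subseteq A$. If $A\subseteq A'$, equality holds throughout, so $Y\cap Z$ is optimal and $Y\subseteq Z$. ■

Put $\kappa=k+1$. A *system* is a tree of $N$ nodes with maximum degree 3, in which each node has:

- a *bag* of at most $3\kappa$ vertices;
- a submodular *table*, defined on the subsets of the bag;
- at most one *item* $e$, with a vertex $v_e$ in the bag, a *key* $x_e$ and a weight $\omega_e>0$.

The nodes whose bags contain a given vertex are connected, and adjacent bags share at most $\kappa$ vertices. For a vertex set $S$ and an item set $X$, let $F(S;X)$ be the sum of the table values at $S$, plus $\sum\{\omega_e:e\in X,\ v_e\in S\}$.

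We regard keys as arrival times, and write $t$ for the item set $\{e:x_e\le t\}$, allowing $t=-\infty$. Let $S_t$ be the least minimizer of $F(\cdot\,;t)$. It shrinks as $t$ grows, by Lemma 2.1. The *solution* of the system is $w_v=\min\{t:v\notin S_t\}$. Letting equal keys arrive one after another does not change the solution, so we may break ties when convenient.

**Proposition 2.2** *The regression is the solution of a system with $O(n)$ nodes, which can be built in $O(n)$ time.*

**Proof:** This is the usual threshold decomposition [11]. Replace infinite penalties by $1+\sum_vc_v$. Compute a tree decomposition of width $k$ in linear time [5], duplicating bags as needed. Put the terms $-c_v[v\in S]$ and $\mu_{uv}[u\in S,v\notin S]$ into the tables. Give each $v$ an item with key $x_v$ and weight $2c_v$.

Then $S_t=V$ before the first arrival and $S_t=\emptyset$ after the last. If $[a,b]$ contains the entries of $\mathbf x$ and of a vector $\mathbf w'$, then

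$$\mathcal E(\mathbf w')=\sum_vc_v(x_v-a)+\int_a^bF(\{v:w'_v>t\};t)\,dt.$$

For every $t$, the set $\{v:w_v>t\}=S_t$ is the least minimizer of the integrand. Hence $\mathbf w$ is the least minimizer of $\mathcal E$. A set that pays a replaced penalty costs more than $\emptyset$, so $\mathbf w$ satisfies the original constraints. ■

A *cluster* $Q$ is a connected set of nodes with at most three tree edges leaving it. Its *boundary* $\partial Q$ consists of the vertices that occur both inside and outside $Q$, so $|\partial Q|\le3\kappa$. For $A\subseteq\partial Q$, let $T_Q(A;X)$ be the minimum of the terms of $F(S;X)$ belonging to $Q$, subject to $S\cap\partial Q=A$. By Lemma 2.1 this table is submodular, and it increases in the order $\succeq$ as $X$ grows.

A vertex of $Q$ is *high at time $t$ for $A$* if it lies in the least minimizer defining $T_Q(A;t)$. Otherwise it is *low*. A low vertex stays low when $t$ grows or $A$ shrinks. For $A=S_t\cap\partial Q$, the high vertices are those of $S_t$.

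Suppose that a cluster $P$ is partitioned into clusters, its *children*. Let $D_P\supseteq\partial P$ be the union of their boundaries, and call the vertices of $D_P\setminus\partial P$ *inner*. We obtain $T_P$ by adding the children's tables and minimizing over the inner vertices. This takes constant time for a bounded number of children. The following construction is a variant of Frederickson's [8].

**Lemma 2.3** *Each of the following can be done in $O(N)$ time.*

- (i) *Build partitions into clusters at levels $0,1,\dots$, from single nodes up to the whole tree. Level $\ell$ has at most $(7/8)^\ell N$ clusters, each the union of at most two clusters of the preceding level.*
- (ii) *Compress a system with $m\ge1$ items to at most $8m$ nodes, preserving $\min_SF(S;X)$ for all $X$.*

**Proof:** Call a node or cluster *thin* if its degree is at most 2. More than half the nodes of a tree are thin, and a thin cluster together with a neighbor is again a cluster.

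(i) Merge along a maximal matching of the edges that have a thin end. Each thin cluster belongs to or is adjacent to a matched pair, and a pair accounts for at most four thin clusters. So the count drops by at least an eighth.

(ii) While some thin node without an item has a neighbor without an item, replace this pair $Q$ by one node with bag $\partial Q$ and table $T_Q$. At the end there are at most $4m$ thin nodes. ■

In the same way, a cluster with $m$ items can be compressed to $O(m+1)$ nodes while preserving $T_Q$.

## 3 $L_1$-Isotonic Regression

In this section the weights and penalties are integers. Split every item into items of weight 1, placed at new nodes. Break ties and name the items $1,\dots,m$ by rank. These names also serve as times. The algorithm compares keys but never computes ranks.

Let $\Omega(X)=\min_SF(S;X)$. Adding an item increases $\Omega$ by 0 or 1. Also

$$F(S;X)+F(S';X')\ge F(S\cap S';X\cup X')+F(S\cup S';X\cap X'),$$

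so $\Omega$ is submodular. Hence $\Omega(X)-\Omega(\emptyset)$ is a matroid rank function. Its greedy basis is $\mathcal B=\{e:y_e=1\}$, where $y_e=\Omega(e)-\Omega(e-1)$ is the increase at time $e$.

**Proposition 3.1** *Given $\mathcal B$, the regression can be computed in $O(N)$ time.*

**Proof:** For every $S$,

$$\begin{aligned}F(S;t)&=F(S;\mathcal B)-|\{e\in\mathcal B:e>t,\ v_e\in S\}|+|\{e\notin\mathcal B:e\le t,\ v_e\in S\}|\\&\ge\Omega(\mathcal B)-|\{e\in\mathcal B:e>t\}|=\Omega(t).\end{aligned}$$

The conditions for equality show that $S_t$ is the least minimizer of $F(\cdot\,;\mathcal B)$ containing $\{v_e:e\in\mathcal B,\ e>t\}$. In particular, $\emptyset$ and $V$ are minimizers.

We represent these minimizers as the closed sets of a digraph, as in [13]. Two passes of dynamic programming give, for each bag, the family of their restrictions to that bag. A set whose restrictions all belong to these families is itself a minimizer. To see this, exchange two minimizers across a tree edge on whose shared vertices they agree. The total cost is unchanged, so both results are minimizers, and we can glue bag by bag.

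Each family is closed under union and intersection, and contains the empty set and the whole bag. It therefore consists of the sets closed under the arcs $u\to v$, where an arc is present if every member containing $u$ contains $v$. There are $O(N)$ arcs in all. Now $w_v$ is the largest key of an $e\in\mathcal B$ such that $v_e$ reaches $v$. Contract the strong components and propagate maxima in topological order. ■

We estimate the $y_e$ by letting items arrive in groups. Fix a constant level $\ell_0$ and put $\delta_\ell=(9/8)^\ell$. The items of each cluster of level at least $\ell_0$ are divided into *packets*, each with a *release time*. At level $\ell_0$, every item $e$ is a packet released at time $e$.

At a level $\ell>\ell_0$, merge the children's lists of packets by release time. Cut the merged list greedily into maximal runs containing at most $\delta_\ell$ items. Each run becomes a packet. It takes the last release time of the run in the *late* schedule, and the first in the *early* schedule. A release time is always a member of its packet, so release times within a level are distinct.

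Fix either schedule. Let $\tilde T_Q(A;t)$ be $T_Q(A;X)$, where $X$ is the union of the packets of $Q$ released by time $t$. Define vertex sets $L_t$ from the top level down. Given $L_t\cap\partial P$, let $L_t\cap D_P$ be the least minimizer, with this boundary, of the sum of $\tilde T_Q(\cdot\,;t)$ over the children $Q$ of $P$. By Lemma 2.1, $L_t$ shrinks as $t$ grows.

Put $A_t=L_{t-1}$ in the late schedule and $A_t=L_t$ in the early one. Define

$$\Delta_Q(t)=\tilde T_Q(A_t\cap\partial Q;t)-\tilde T_Q(A_t\cap\partial Q;t-1).$$

This lies between 0 and the number of items that $Q$ releases at time $t$. If $Q$ is the level $\ell_0$ cluster containing $e$, denote $\Delta_Q(e)$ by $y_e^+$ in the late schedule and by $y_e^-$ in the early one.

**Lemma 3.2** $y_e^-\le y_e\le y_e^+$.

**Proof:** The late schedule releases no item before its arrival, and the early schedule none after it. By Lemma 2.1 and downward induction, $S_t\subseteq L_t$ in the late schedule and $L_t\subseteq S_t$ in the early one, on the vertices where $L_t$ is defined.

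Let $\Delta(A)=T_Q(A;e)-T_Q(A;e-1)$, which is nondecreasing in $A$. Keeping $S_{e-1}$ outside $Q$ and reoptimizing inside at time $e$ gives $y_e\le\Delta(S_{e-1}\cap\partial Q)\le y_e^+$. Doing the same with $S_e$ at time $e-1$ gives $y_e\ge\Delta(S_e\cap\partial Q)\ge y_e^-$. ■

**Lemma 3.3** *Both $\sum_ey_e^+$ and $\sum_ey_e^-$ are within $567\kappa N(63/64)^{\ell_0}$ of $|\mathcal B|$.*

**Proof:** Let $C(Q)=\sum_t\Delta_Q(t)$. For the whole tree, this sum telescopes to $|\mathcal B|$. Consider a cluster $P$ of level $\ell>\ell_0$. Define $\hat C(P)$ like $C(P)$, with the same sets $A_t$ but with the children's release times.

If $L_{t-1}$ and $L_t$ agree on $D_P$, their common value is optimal at both times. The term of $\hat C(P)$ at time $t$ then equals the sum of the children's terms. At each of the at most $6\kappa$ other times, both quantities lie in $[0,\delta_\ell]$. Thus $|\hat C(P)-\sum_QC(Q)|\le6\kappa\delta_\ell$.

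Next consider a run. If $A_t\cap\partial P$ is constant over its time span, its terms in $\hat C(P)$ telescope to its single term in $C(P)$. The spans are disjoint, so this fails for at most $3\kappa$ runs. For each of these, both contributions lie in $[0,\delta_\ell]$. Thus $|C(P)-\hat C(P)|\le3\kappa\delta_\ell$.

The total discrepancy is at most $9\kappa N\sum_{\ell>\ell_0}(7/8)^\ell(9/8)^\ell$, which is the stated bound. ■

### 3.1 $L_1$-Isotonic Regression: Algorithms

Choose $\ell_0$ so that the bound in Lemma 3.3 is at most $N/32$. A system whose top level is at most $\ell_0$ has constant size and is solved directly.

**Algorithm 1** Regression with integer weights.

```
1: while items remain do
2:    Compress the system and build its levels (Lemma 2.3).
3:    Compute y+ and y-.
4:    for each item e with y+(e) = y-(e) do
5:       If this value is 1, put e in B and add [v_e in S] to its node's table.
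6:       Remove e.
7: Recover the regression from B in the original system (Proposition 3.1).
```

Lines 5 and 6 contract elements of the greedy basis and delete elements outside it. Neither operation changes the rest of that basis, so the algorithm is correct.

Consider an iteration with $m$ items. After compression $N\le8m$, so $\sum_e(y_e^+-y_e^-)\le m/2$, and at least half the items are removed.

Clusters of level $\ell_0$ have constant size. At a higher level $\ell$, two consecutive runs contain more than $\delta_\ell$ items, so there are at most $2m/\delta_\ell+(7/8)^\ell N$ packets. We store one table per packet, obtained by combining the children's tables at the end of its run. The sets $L_t$ are represented by the time at which each vertex leaves. On $D_P$, these times are found by scanning the children's release times together with the leaving times on $\partial P$. Thus line 3 takes $O(m)$ time, and the costs of the iterations decrease geometrically. This proves our first result.

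**Theorem 3.4** *For bounded treewidth, integer weights, and integer or infinite penalties, the regression can be computed deterministically in $O(\sum_vc_v)$ time. In particular, unweighted $L_1$-isotonic regression takes $O(n)$ time.*

## 4 Weighted $L_1$-Isotonic Regression

With arbitrary weights, one misplaced heavy item can change the status of many light ones, and the preceding count fails. We instead let clusters supply approximate tables with guarantees, and refine them on demand.

A *query* to a cluster $Q$ consists of a time $\lambda$ and bounds $h_b$ for $b\in\partial Q$, all in $[-\infty,\infty]$. Its *open set* is $U=\{b:h_b>\lambda\}$. A vector $p$ on $\partial Q$ is *consistent* with the query if

$$\min(\lambda,h_b)\le p_b\le h_b\quad\text{for all }b.$$

The *extension* of $p$ assigns to each other vertex $v$ of $Q$ the first time $t$ at which $v$ is low for $\{b:p_b>t\}$, or $\infty$ if there is none. Extension is monotone in $p$, and the boundary values of $\mathbf w$ extend to $\mathbf w$.

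An *offer* on $U$ consists of a submodular function $f$ on the subsets of $U$, and numbers $\alpha$ and $\beta_b$ for $b\in U$. Each number is a key of $Q$ or $\pm\infty$. We require two properties.

**O1:** For every $s<\alpha$, we have $f\succeq T_Q(\cdot\,;s)$ on the subsets of $U$.

**O2:** For every $s$, we have $T_Q(\cdot\,;s)\succeq f$ on the subsets of $U$ that contain $\{b:\beta_b>s\}$.

The offer *serves* a query with open set $U$ if $\alpha>\lambda$ and $\beta_b<h_b$ for all $b\in U$. The two properties concern $T_Q$ alone, so an offer remains valid even if it was computed for a query inconsistent with $\mathbf w$.

If $\theta$ is a key of $Q$ or $-\infty$, the *exact offer at $\theta$* has $f=T_Q(\cdot\,;\theta)$ and $\beta_b=\theta$, and its $\alpha$ is the next larger key, or $\infty$. For $U=\emptyset$ we use a trivial offer with $\alpha=\infty$.

Algorithm 2 builds an offer for $P$ from offers of its children. It raises a common lower bound $\varphi$ and lowers individual upper bounds $\eta_v$. We write $H_t=\{b\in\partial P:h_b>t\}$. An empty maximum is $-\infty$.

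**Algorithm 2** Sweep$(P,\lambda,h)$.

1. Set $\varphi=-\infty$, $\eta_b=h_b$ for $b\in\partial P$, and $\eta_v=\infty$ for inner $v$.
2. Let $O=\{v\in D_P:\eta_v>\varphi\}$. From each child $Q$, get an offer serving $(\varphi,\eta|_{\partial Q})$. Let $\Psi$ be the sum of their functions, and $\alpha$ the least of their $\alpha$ values. For $v\in O$, let $\beta_v$ be its largest $\beta$ value in these offers. For inner $v\notin O$, let $\beta_v$ be its *witness*, recorded in step 4. For the remaining vertices, let $\beta_v=-\infty$.
3. For each $t\in\{\varphi\}\cup\{h_b:b\in H_\varphi\}$, let $R_t\subseteq O$ be the least minimizer of $\Psi$ with boundary $H_t$. Put $\sigma_t=\max\{\beta_v:v\in D_P\setminus R_t\}$.
4. If for some such $t$ an inner $v\notin R_t$ has $\eta_v>\max(t,\sigma_t)$, set $\eta_v=\max(t,\sigma_t)$, record $\sigma_t$ as the witness of $v$, and go to step 2.
5. If $\varphi<\lambda$, set $\varphi=\min(\lambda,\alpha,\min_{b\in H_\varphi}h_b)$ and go to step 2.
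6. Return $f(A)=\min\{\Psi(Y):Y\cap\partial P=A\}$, the number $\alpha$, and $\beta_b=\sigma_{h_b}$ for $b\in H_\lambda$.

**Proposition 4.1** *Throughout the sweep, the extension of every vector $p$ consistent with $(\lambda,h)$ satisfies $\min(\varphi,\eta_v)\le p_v\le\eta_v$ on $D_P$. For $\lambda<\infty$, step 6 returns an offer serving $(\lambda,h)$.*

**Proof:** We also maintain that an inner $v$ with $\eta_v<\infty$ is low for $H_{\eta_v}$ at the time given by its witness. Both invariants hold initially. Let $\Gamma_s=\sum_QT_Q(\cdot\,;s)$, and define $f$ from the current $\Psi$ as in step 6. We make three observations.

(a) Let $s<\alpha$. By O1, $\Psi\succeq\Gamma_s$ on the subsets of $O$. So (1) holds for $\Psi$ and $\Gamma_s$ whenever $Y\subseteq O$. The proof of Lemma 2.1 shows that $f\succeq T_P(\cdot\,;s)$, and that all vertices of $R_\varphi$ are high at time $s$ for $H_\varphi$.

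(b) Let $s\ge\sigma_t$. By the invariant on witnesses, the least minimizer $Y$ of $\Gamma_s$ for any boundary contained in $H_\varphi$ lies in $O$. The least minimizer $Z$ of $\Psi$ for any boundary containing $H_t$ contains $R_t$. By O2, $\Gamma_s\succeq\Psi$ on the sets between $R_t$ and $O$. So (1) holds for $\Gamma_s$, $\Psi$ and these $Y,Z$. As in Lemma 2.1, we get $T_P(\cdot\,;s)\succeq f$ on the sets between $H_t$ and $H_\varphi$. We also get that every vertex of $D_P\setminus R_t$ is low at time $s$ for $H_t$.

(c) If step 4 does not apply, then each $\sigma_t$ is at most $\varphi$ or less than $t$. Otherwise $\sigma_t=\beta_v$ for some $v\in O\setminus R_t$, because $\beta_v\le\varphi$ outside $O$. Then $\eta_v>\sigma_t\ge t$, so $v$ is inner and step 4 applies. It follows that $\sigma_{h_b}<h_b$ for $b\in H_\varphi$, that $\sigma_\varphi\le\varphi$, and hence that $R_\varphi=O$.

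Step 4 preserves both invariants by (b), since the new $\eta_v$ satisfies $\{b:p_b>\eta_v\}\subseteq H_{\eta_v}\subseteq H_t$. Suppose that step 5 raises $\varphi$ to $\varphi'$. For $\varphi\le s<\varphi'$, consistency gives $\{b:p_b>s\}=H_\varphi$. By (a) and (c), $p_v\ge\varphi'$ for all $v\in O$.

In step 6, O1 follows from (a), and the serving inequalities follow from $\alpha>\varphi$ and (c). For O2 at time $s$, let $t$ be the largest $h_b$, $b\in H_\lambda$, with $\sigma_{h_b}\le s$. If there is none, O2 concerns a single set and is trivial. Otherwise $\{b:\sigma_{h_b}>s\}\supseteq H_t$, and (b) applies. ■

**Summary.** A sweep passes consistency down from a cluster to its children. Suppose that $\mathbf w$ is known on $\partial P$. Take these values as $h$, take $\lambda=\infty$, and stop when $O$ is empty. Since $\mathbf w$ is finite, this *final sweep* ends with $\eta=\mathbf w$ on $D_P$.

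### 4.1 Weighted $L_1$-Isotonic Regression: Algorithms

**A randomized algorithm.** Each cluster will store its offers and round its queries to a random grid, so that it needs few sweeps. Break ties between keys. Put $d=600\kappa$ and $\rho=2d+2$, and choose an integer $\gamma$ with $2^{\gamma/2}\ge2\rho^3$. Let $u_j=2^{\gamma j}$.

*Tier $j$* is level $\gamma dj$ of Lemma 2.3, and the last tier is the whole tree. The children of a cluster are now its subclusters in the preceding tier. Tier $j$ has $O(Nu_j^{-d/6})$ clusters, each with at most $u_j^d$ nodes and a bounded number of children.

Let $Q$ be in tier $j\ge1$, with $m_Q$ items, and write $u=u_j$. Draw $\lceil m_Q/u\rceil$ of its items independently and uniformly, and sort their keys. This is the finest *grid* of $Q$. While the current grid has more than $u^4$ points, form a coarser one from every $u$th point. There are at most $d$ grids. With the items of each cluster stored contiguously, the grids of tier $j$ cost $O(jN/u_j)$ time.

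Call $Q$ *good* if every $u^2$ items of $Q$ that are consecutive in key order include a drawn item. This fails with probability at most $u^de^{-u}$. In a good cluster, a gap of the finest grid contains fewer than $u^2$ keys. A gap of the coarsest grid contains $O(m_Q/u+u^2)$ keys, since after any thinning its stride in the sample is at most $m_Q/u^3$.

A single node answers a query with an exact offer. A higher cluster returns a stored offer if one serves the query. Otherwise it *rounds* the query as follows, where $h_*=\min_{b\in U}h_b$.

- Let $\lambda'$ be the first point in $[\lambda,h_*)$ of the coarsest grid that meets this interval.
- For $b\in U$, let $h'_b$ be the last point in $(\lambda',h_b]$ of the coarsest grid that meets this interval.

A value is left unchanged if no grid meets its interval, and so are the bounds outside $U$. The cluster then runs Sweep$(Q,\lambda',h')$, and stores and returns the result. Rounding preserves $U$ and only tightens the bounds, so this offer serves the original query.

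The algorithm runs a final sweep at every cluster of positive tier, from the top down. It then finishes each single node in constant time. By Proposition 4.1 its output is always correct. Let $o(Q)$ be the number of distinct offers that $Q$ produces during the entire run.

**Lemma 4.2** *For $j\ge1$, the expected sum of $o(Q)^3$ over tier $j$ is $O(N/u_j)$.*

**Proof:** For the analysis, attach to every query a consistent vector, its *anchor*. A final sweep has anchor $\mathbf w$. A sweep passes the extension of its anchor to the queries it makes, which is consistent by Proposition 4.1. Rounding clamps each coordinate $p_b$ with $b\in U$ to $[\lambda',h'_b]$. A coordinate that moves goes to its nearest neighbor above or below in one of the grids. Since the grids are nested, it never passes a point of the coarsest grid.

The keys of $Q$ and the gaps between them are its *positions*. Let $a(Q)$ be the number of positions occupied by anchor coordinates of the queries that $Q$ receives.

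*Step 1: a good cluster has $o(Q)=O(a(Q)u^{16\kappa})$.* The *type* of a rounded query records $U$, the set of keys at most $\lambda'$, and the set of keys below $h'_b$ for each $b\in U$. Queries of the same type are served by the same offers. So no type is swept twice.

The anchor before rounding satisfies $\lambda\le p_*\le h_*$, where $p_*=\min_{b\in U}p_b$. Fix the position of $p_*$. If $\lambda'$ comes from the coarsest grid, it has at most $u^4$ possible values. If it comes from a finer grid, the next coarser grid misses $[\lambda,h_*)$. Then $\lambda'$ and $p_*$ share an interval $(z,z']$ between consecutive points of that coarser grid, which leaves at most $u$ values. If no grid is used, the same argument for the finest grid leaves $O(u^2)$ positions.

So $\lambda'$ has $O(u^4)$ possible positions. Given its position, the same reasoning leaves $O(u^4)$ positions for each $h'_b$. As $4(3\kappa+1)\le16\kappa$, the claim follows.

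*Step 2: anchors stay close to $\mathbf w$.* Define closed intervals $J_Q(v)$ for $v\in\partial Q$ from the top down. Let $P$ be the parent of $Q$. Take the smallest interval containing the $v$-coordinates of the extensions of all vectors in $\prod_{b\in\partial P}J_P(b)$. Widen it on each side to the nearest point of the coarsest grid of $Q$, or to infinity. By induction, $J_Q(v)$ contains $w_v$ and the $v$-coordinate of every anchor at $Q$, rounded or not.

Before widening, the interval is a single point or lies in $\bigcup_bJ_P(b)$. Indeed, at a time $t$ in its interior, the two extreme vectors of the product disagree on whether $v$ is low. Their boundary sets at time $t$ must then differ, so $t$ lies in some $J_P(b)$.

Call an item of $Q$ *marked at tier $j$* if its key lies in some $J_Q(v)$, and let $M_j$ count these items over the tier. Then $M_j$ exceeds $M_{j+1}$ by at most $O(m_Q/u_j+u_j^2)$ for each good cluster and $m_Q$ for each other cluster. Nothing is marked at the top tier. Hence $\mathbb E M_j=O(N/u_j)$.

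*Step 3: bounding $a(Q)$.* Let $i>j$ be the lowest tier above $Q$ at which no item of $Q$ is marked. Let $P$ be the ancestor of $Q$ in tier $i$. Each $J_P(b)$ contains no key of $Q$, so it occupies one position. We count the distinct anchor coordinates outside these intervals along the path from $P$ to $Q$.

A coordinate of an extension either equals a boundary coordinate, or is the first time at which its vertex is low for some constant boundary set. Thus extension adds $O(1)$ values per tier, and so do the final sweeps. Rounding adds at most $2d$ values for each existing value and for each interval. The count therefore goes from $z$ to at most $(2d+1)z+O(1)$ per tier, which gives $a(Q)=O(\rho^{i-j})$.

*Step 4: summation.* A cluster with index $i>j+1$ in Step 3 contains an item marked at tier $i-1$. So, for every $i>j$, the expected number of clusters of tier $j$ with index $i$ is

$$O\big(N\min(u_j^{-d/6},u_{i-1}^{-1})\big)=O\big(Nu_j^{-50\kappa}u_{i-1}^{-1/2}\big).$$

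By the choice of $\gamma$, the expected contribution of the good clusters is

$$O\Big(Nu_j^{-2\kappa}\sum_{i>j}\rho^{3(i-j)}u_{i-1}^{-1/2}\Big)=O(N/u_j).$$

Any cluster has $O(u^{d(3\kappa+1)})$ types. The cube of this number times $u^de^{-u}$ is bounded by a constant, so failures of goodness contribute $O(1)$ per cluster in expectation. ■

Consider a sweep at $P$, and let $z=1+\sum_Qo(Q)$ over its children. Each iteration strictly raises $\varphi$ or strictly lowers some $\eta_v$. The new value comes from the query or from an offer of a child, so there are $O(z)$ iterations. Each spends $O(z)$ time scanning stored offers.

The cluster $P$ runs at most $o(P)+1$ sweeps, and a rounding in tier $j$ takes $O(j)$ time. The total time is therefore $O\big(N+\sum_j\sum_{Q\text{ in tier }j}(j+1+o(Q))^3\big)$. Single nodes have $o(Q)=O(1)$, so Lemma 4.2 gives the following.

**Theorem 4.3** *For bounded treewidth and arbitrary weights and penalties, the exact regression can be computed in $O(n)$ expected time on every input.*

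**A deterministic algorithm.** Here equal keys arrive together. Given $r\ge2$, take the first level $\ell$ with $(8/7)^\ell\ge r$, or the top level if it comes first. Its clusters have $O(r^6)$ nodes each. Let $D$ be the union of their boundaries. If $D$ is nonempty, there are at most $N/r$ clusters. We first find $\mathbf w$ on $D$.

Maintain a time $\varphi$ and a set $O\subseteq D$, initially $-\infty$ and $D$. Vertices in $O$ have $w_v\ge\varphi$, and the others have known values at most $\varphi$. Clusters whose boundaries miss $O$ are retired. Every other cluster $Q$ keeps a multiset of *candidates*, initially its keys and $-\infty$. It holds the exact offer at the median candidate $\theta_Q$, with next key $\alpha_Q>\varphi$.

In each round, let $R\subseteq O$ be the least minimizer of the sum $\Psi$ of the offers. Put $\alpha=\min_Q\alpha_Q$, and let $\sigma$ be the largest $\theta_Q$ among the clusters meeting $O\setminus R$. Apply observations (a) and (b) to the whole tree at times $s\ge\varphi$, when $D\setminus O$ is known to be low. They give

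$$w_v\ge\alpha\ \text{ on }R,\qquad w_v\le\max(\varphi,\sigma)\ \text{ on }O\setminus R.$$

There are two kinds of round.

1. If $\sigma>\varphi$, every cluster that meets $O\setminus R$ and has $\theta_Q=\sigma$ discards its candidates that are at least $\sigma$.
2. Otherwise, assign the value $\varphi$ to $O\setminus R$, and set $O=R$ and $\varphi=\alpha$. Each cluster that has lost a vertex from $O$ restarts with all its candidates, or retires.

After either kind, a cluster with $\alpha_Q\le\varphi$ discards its candidates that are at most $\theta_Q$. It repeats this until $\alpha_Q>\varphi$.

A cluster that runs out of candidates uses its largest original candidate that is at most $\varphi$. The next key after that candidate exceeds $\varphi$, so it was discarded in a round of the first kind. Hence some vertex of $O\cap\partial Q$ has value $\varphi$. The cluster keeps this offer until the next round of the second kind, in which it restarts or retires.

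Each cluster restarts at most $3\kappa$ times, and each discard halves its candidates. It therefore changes its offer $O(\log r)$ times. We add the discarded lower items to the tables of a working copy, delete the discarded upper items, and compress the copy. With linear time selection [4], the offers of all clusters cost $O(N)$ in total.

To carry out the rounds, use the levels from $\ell$ upward. For each cluster $P$ there and each $A\subseteq O\cap\partial P$, store the minimum of the terms of $\Psi$ inside $P$. Store also the largest $\theta_Q$ among the clusters in $P$ that meet a vertex of $O$ outside the least minimizer, or note that there is none. Finally, store the least $\alpha_Q$ in $P$. These records combine in constant time.

A round finds the clusters it must change, and updates the records, by visiting only their ancestors. It costs $O(N/r)$, and also $O(\log N)$ per changed cluster. This gives two bounds.

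- Every round changes or retires a cluster. So the total time is $O(N)$ when $r=\lceil\log^2N\rceil$.
- A round of the first kind lowers some $\theta_Q$, so $R$ can only grow and $\sigma$ strictly decreases. A round of the second kind raises $\varphi$ to a key or finishes. So there are at most $(K+1)^2$ rounds.

Once $\mathbf w$ is known on $D$, the clusters are independent. For each $b\in\partial Q$, add to $Q$ a node with table $-\Lambda[b\in S]$ and an item at $b$ with key $w_b$ and weight $2\Lambda$. These nodes are attached in place of the edges leaving $Q$. Take $\Lambda$ larger than the sum of all table ranges and item weights in $Q$. This forces the correct boundary set at every time, so the new system has solution $\mathbf w$ on $Q$.

Recursion with $r=\lceil\log^2N\rceil$ reduces sizes from $N$ to $O(\log^{12}N)$. It multiplies the total size by $1+O(1/\log^2N)$, and the product of these factors is bounded. So a system of size $N$ is solved in $O(N\log^*N)$ time.

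At the outermost call only, try $r=2,4,16,\dots$, replacing $r$ by $2^r$ each time, up to the cap $\lceil\log^2N\rceil$. Abandon an attempt below the cap after $r$ rounds. Each attempt costs $O(N)$, and an attempt succeeds once $r\ge(K+1)^2$ or the cap is reached. Thus there are $O(\log^*K)$ attempts, and the remaining systems have size $2^{O(K^2)}$. This proves our deterministic bound.

**Theorem 4.4** *For bounded treewidth and arbitrary weights and penalties, the regression can be computed deterministically in $O(n\log^*K)$ time, without knowing $K$.*

## 5 $L_1$ Unimodal Regression

A sequence is *unimodal* if it is nondecreasing up to some *crossover* index and nonincreasing after it. With the crossover fixed, Theorem 3.4 finds the best unweighted fit in linear time. We show that choosing the crossover is harder.

We use Ben-Or's theorem [2]: an algebraic computation tree deciding membership in a subset of $\mathbb R^n$ with $M$ connected components has depth $\Omega(\log M-n)$.

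Put $z_i=(n+1-i)/(n+1)$, $Z_j=z_1+\dots+z_j$, and $\pi_j=3n+1+2Z_j$ for $0\le j\le n$. Given $\mathbf a\in[0,1]^n$, let $A_j$ be the sum of its $j$ largest entries. Form the sequence of length $6n+1$

$$\mathbf x=[1,a_1,1,a_2,\dots,1,a_n,\ \pi_0,0,0,0,\pi_1,0,0,0,\dots,0,0,0,\pi_n].$$

**Proposition 5.1** *The least value of $\sum_i|x_i-w_i|$ over unimodal $\mathbf w$ is*

$$\sum_ix_i-(3n+1)-2A_n-2\max_{0\le j\le n}(Z_j-A_j).$$

**Proof:** Fix the crossover. The *gain* of an interval of indices at time $t$ is its number of entries above $t$ minus its number of other entries. Let $g(t)$ be the largest gain of an interval that is empty or contains the crossover. By the integral in Proposition 2.2, the least error for this crossover is $\sum_ix_i-\int_0^\infty g(t)\,dt$.

For $t\ge1$, only the peaks $\pi_j$ can exceed $t$, and they are separated by three zeros. If the crossover is not a peak, then $g(t)=0$ for $t\ge1$ and $g(t)\le3n+1$ for $0\le t<1$. The integral is then at most $3n+1$.

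Let the crossover be $\pi_j$. For $t\ge1$ we have $g(t)=[t<\pi_j]$. For $0\le t<1$, let $q(t)$ count the $a_i$ above $t$. Extending the interval to the right only loses. Extending it left to $\pi_0$ loses $2j$, and continuing to the start gains $2q(t)$, which no shorter continuation exceeds. Thus $g(t)=1+2\max(0,q(t)-j)$. The integral is $\pi_j+2(A_n-A_j)$, which is at least $3n+1$. Maximizing over $j$ gives the formula. ■

Given a unimodal regression of $\mathbf x$, we can therefore test with $O(n)$ further operations whether

$$\mathbf a\in[0,1]^n,\qquad\sum_ia_i^2=\sum_iz_i^2,\qquad A_j\ge Z_j\ \text{ for all }j.$$

Every permutation of $\mathbf z$ passes. Conversely, suppose that $\mathbf a$ passes, and let $\mathbf a'$ be its decreasing rearrangement. With $z_{n+1}=0$, summation by parts gives

$$\sum_i(a'_i-z_i)^2=-2\sum_i(a'_i-z_i)z_i=-2\sum_{j=1}^n(A_j-Z_j)(z_j-z_{j+1})\le0.$$

So the accepted set consists of exactly $n!$ points, and Ben-Or's theorem yields the lower bound.

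**Theorem 5.2** *Every algebraic computation tree for unweighted $L_1$ unimodal regression of $n$ points, or for its error alone, has depth $\Omega(n\log n)$.*

## 6 Conclusion

$L_1$-isotonic regression takes linear time on graphs of bounded treewidth, deterministically for unweighted data and in expectation for arbitrary weights. For $L_1$ unimodal regression, the known $O(n\log n)$ bound is optimal in the algebraic computation tree model.

For arbitrary real weights, our deterministic bound falls short of linear by a factor of $\log^*K$. We do not know whether this factor can be removed for all graphs of bounded treewidth. The constants in our algorithms depend on the treewidth and are very large, especially in Theorem 4.3.
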